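\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Nn}{\mathcal N}
\newcommand{\bigO}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title[Non-Gaussian posteriors from eUQ-VAE latent states]{Non-Gaussian posteriors from the latent states of enhanced uncertainty quantification variational autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Variational autoencoders solve Bayesian inverse problems at the online cost of evaluating a neural network. Tonini and Dede' introduced a loss function whose stationary points can be transformed into the exact posterior when the forward map is affine, and they left open joint convexity and the extension to nonlinear maps. In this work, we keep their loss function and their Gaussian latent states, and we show that the latent states at finitely many data yield the non-Gaussian posterior through a linear system that does not involve the forward map. The recovery is exact for generic polynomial maps of any degree with at least as many observations as parameters, at every noise level and for every weight in the loss. After an augmentation of the data, it is exact for all polynomial maps when the weight is close to one. For smooth identifiable maps, the error in total variation, mean and covariance is smaller than any prescribed power of the noise level, up to the square root of the training error. We also prove joint convexity in the affine case and give a dimension-free criterion for uniqueness of the stationary point in the nonlinear case. Finally, we show on an explicit model that neither a single latent state nor any Gaussian approximation can reach this accuracy.
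\end{abstract}
\keywords{Bayesian inverse problem, variational autoencoder, nonlinear forward map, non-Gaussian posterior}
\subjclass[2020]{68T07, 62F15, 65J22}
\maketitle

\section{Introduction}
A Bayesian inverse problem asks for the distribution of the parameters of a model given noisy observations \cite{stuart}. Sampling this posterior, or even locating its mode, takes many model evaluations for each new observation. A neural network can move this cost to an offline phase by learning a map from observations to a description of the posterior. One then needs to know how much of the posterior the trained network contains.

Uncertainty Quantification Variational AutoEncoders (UQ-VAEs) \cite{goh} output a mean and a covariance matrix, called the latent state. Tonini and Dede' \cite{TD} proposed an enhanced version (eUQ-VAE), whose encoder is trained without parameter labels. Their main result \cite[Theorem 3]{TD} concerns affine forward maps: an explicit transformation sends every stationary point of the loss to the exact posterior, and the loss is convex in the mean and in the covariance separately. They list joint convexity and general forward maps as open problems. Later, Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni \cite{T2} introduced a different loss, free of sample means, with an approximation result for the posterior mean and covariance for general maps. Schlosser et al.\ \cite{schlosser} train networks without labels for the mode and the Laplace covariance, while moment networks \cite{JW} use labelled samples to learn posterior moments. A mean and a covariance determine the posterior in the affine case only. Otherwise they give a Gaussian approximation, whose total variation error is in general no smaller than first order in the noise level; see \cite{HK,KR} for the Laplace and variational approximations.

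Approximations of higher order are known when the model and its derivatives can be evaluated for each new observation \cite{KK,PDS,skew}. An eUQ-VAE, however, keeps only its encoder after training. There are precedents for extracting more information from the response of an estimator to perturbations. Linear response corrects variational covariances \cite{GBJ}, and randomize-then-optimize builds proposals from modes computed at perturbed data \cite{RTO}. In denoising, the derivatives of the exact posterior mean with respect to the data give the higher posterior moments \cite{meng,MM}. We borrow the idea of perturbing the data from these works. In our setting the forward map is nonlinear and is not available online, and the encoder returns neither the posterior mean nor the mode.

This work extends \cite[Theorem 3]{TD} to nonlinear maps without changing the loss or the latent space. Only the transformation of the latent states is new. For polynomial maps it returns the exact posterior (Theorem~\ref{thm:poly} and Corollary~\ref{cor:allpoly}). For smooth identifiable maps and any $n$, it returns a density with total variation error $\bigO(\eps^n+\sqrt\Delta)$, where $\eps$ is the noise level and $\Delta$ is the excess loss of the encoder (Theorem~\ref{thm:smooth}). To our knowledge, these are the first results that recover a non-Gaussian posterior, exactly or to arbitrary order, from the latent states of a UQ-VAE.

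In Section~\ref{sec:bip} we study the stationary points of the loss, define the transformation and prove the recovery results. In Section~\ref{sec:tests} we prove lower bounds for the original transformation and for Gaussian approximations. Section~\ref{sec:concl} collects the conclusions and the limitations.

\section{Bayesian inverse problems}\label{sec:bip}
We consider the model $Y=\F(U)+E$, where $\F:\R^D\to\R^O$ and the random variables $U\sim\Nn(\mu_{\rm pr},\Gamma_{\rm pr})$ and $E\sim\Nn(\mu_{\rm E},\Gamma_{\rm E})$ are independent. Covariance matrices are symmetric positive definite (SPD). Throughout, $\F$ is measurable and $|\F(u)|\le Ce^{C|u|}$. We write $|\cdot|$ for Euclidean and Frobenius norms, $J_f$ for the Jacobian of $f$, $\preceq$ for the Loewner order, and $\E_{\mu,\Gamma}$ for the expectation over $u\sim\Nn(\mu,\Gamma)$, the proxy distribution. For $\alpha\in(0,1)$, the eUQ-VAE loss \cite{TD} of the latent state $(\mu,\Gamma)$ at the datum $y$ is
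\begin{align*}
L_\alpha(\mu,\Gamma;y)={}&(1-\alpha)\bigl(\norm{\mu-\mu_{\rm pr}}^2_{\Gamma^{-1}}+\tr(\Gamma^{-1}\Gamma_{\rm pr})\bigr)
+\alpha\,\E_{\mu,\Gamma}\bigl[\norm{y-\mu_{\rm E}-\F(u)}^2_{\Gamma_{\rm E}^{-1}}\bigr]\\
&+\alpha\bigl(\norm{\mu-\mu_{\rm pr}}^2_{\Gamma_{\rm pr}^{-1}}+\tr(\Gamma_{\rm pr}^{-1}\Gamma)\bigr).
\end{align*}
It is invariant under invertible affine changes of the parameters and of the data. We may therefore assume that
\[
\mu_{\rm pr}=0,\qquad\Gamma_{\rm pr}=I,\qquad\mu_{\rm E}=0,\qquad\Gamma_{\rm E}=\eps^2I,\quad\eps>0.
\]
The posterior density is then
\[
p(u|y)\propto\exp\bigl(-v_y(u)/\eps^2\bigr),\qquad v_y(u)=\tfrac12|y-\F(u)|^2+\tfrac{\eps^2}{2}|u|^2 .
\]
With $\lambda=(1-\alpha)/\alpha$, $\tau=\eps\sqrt\lambda$ and $B(\mu)=I+\mu\mu^T$, the loss is proportional to
\begin{equation}\label{eq:ell}
\ell_y(\mu,\Gamma):=\frac{\eps^2}{2\alpha}L_\alpha(\mu,\Gamma;y)=\frac{\tau^2}{2}\tr\bigl(\Gamma^{-1}B(\mu)\bigr)+\E_{\mu,\Gamma}[v_y].
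\end{equation}
To each latent state we associate
\begin{equation}\label{eq:gH}
g=-\tau^2\Gamma^{-1}\mu,\qquad H=\tau^2\Gamma^{-1}B(\mu)\Gamma^{-1}.
\end{equation}
In this notation, the transformation of \cite{TD} is
\begin{equation}\label{eq:old}
\mu_{\rm post}=\mu-H^{-1}g,\qquad\Gamma_{\rm post}=\eps^2H^{-1}.
\end{equation}
(The formula for $\mu_{\rm post}$ in \cite{TD} is written with the Laplace covariance, which equals $\Gamma_{\rm post}$ at the stationary points considered there.) We proceed in four steps:
\begin{enumerate}
\item Show that, for every $\F$, the values of $g$ and $H$ at a stationary point are exact linear measurements of $v_y$ (Section~\ref{sec:stat}).
\item Collect the measurements at several data in a linear system, which determines the posterior when $\F$ is polynomial (Section~\ref{sec:poly}).
\item Locate the exact and approximate minimizers of the loss for small $\tau$ (Section~\ref{sec:loc}).
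\item Prove that the system is stable on an explicit set of nearby data, and bound the error for smooth maps and trained encoders (Sections~\ref{sec:smooth} and~\ref{sec:enc}).
\end{enumerate}

\subsection{Stationary points for general forward maps}\label{sec:stat}
Differentiating the Gaussian density shows that $\E_{\mu,\Gamma}[v_y]$ is smooth in $(\mu,\Gamma)$. When $v_y$ is not smooth, $\E_{\mu,\Gamma}[\nabla^iv_y]$ stands for $\nabla_\mu^i\E_{\mu,\Gamma}[v_y]$. The Gaussian density satisfies $\partial_\Gamma=\frac12\nabla^2_\mu$. This is Price's identity, used in the same way for Gaussian variational inference in \cite{OA}. It gives
\begin{equation}\label{eq:grad}
\partial_\mu\ell_y=\E_{\mu,\Gamma}[\nabla v_y]-g,\qquad
\partial_\Gamma\ell_y=\tfrac12\bigl(\E_{\mu,\Gamma}[\nabla^2v_y]-H\bigr).
\end{equation}
The output coordinates of the encoder in \cite{TD} are $\mu$, the strictly lower entries of the Cholesky factor of $\Gamma$, and the logarithms of its diagonal entries. They identify the latent space diffeomorphically with a Euclidean space, and gradient flow refers to these coordinates.

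\begin{thm}\label{thm:stat}
Let $\alpha\in(0,1)$, $\eps>0$ and $y\in\R^O$.
\begin{enumerate}
\item[(i)] The loss has a global minimizer. A latent state is stationary if and only if
\begin{equation}\label{eq:stat}
\E_{\mu,\Gamma}[\nabla v_y]=g,\qquad\E_{\mu,\Gamma}[\nabla^2v_y]=H .
\end{equation}
\item[(ii)] If $\F$ is affine, the loss is strictly convex jointly in $(\mu,\Gamma)$.
\item[(iii)] Suppose that $\F$ is affine, or that $v_y\in C^2$ and, for some SPD matrix $M$,
\begin{equation}\label{eq:crit}
M\preceq\nabla^2v_y(u)\prec9\tau^{-2}M^2\qquad\text{for all }u\in\R^D .
\end{equation}
Then the loss has exactly one stationary point, and gradient flow converges to it from every initial state.
\end{enumerate}
\end{thm}

\begin{proof}
Since $2\ell_y\ge\tau^2\tr\Gamma^{-1}+\eps^2(|\mu|^2+\tr\Gamma)$, the sublevel sets are compact subsets of the latent space. Together with \eqref{eq:grad}, this proves (i).

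Let primes denote derivatives at $s=0$ along the line $(\mu+sa,\Gamma+sS)$, with $S$ symmetric. Set $b=S\Gamma^{-1}\mu$ and $t=\tr(\Gamma^{-1}S\Gamma^{-1}S\Gamma^{-1})$, so that $t>0$ unless $S=0$. Expanding $(\Gamma+sS)^{-1}$ gives
\begin{equation}\label{eq:hess}
\ell_y''=\tau^2\bigl(\norm{a-b}^2_{\Gamma^{-1}}+t\bigr)+\bigl(\E_{\mu,\Gamma}[v_y]\bigr)''.
\end{equation}
The first term expresses the well-known convexity of the matrix fractional function \cite{BV}. If $\F$ is affine, the last term equals $a^T\nabla^2v_y\,a\ge\eps^2|a|^2$. The Hessian is then positive definite everywhere, which proves (ii).

Now assume \eqref{eq:crit} and let $(\mu,\Gamma)$ be stationary. We use the displacement convexity of the expected value of a convex function \cite{mccann}. Let $X\sim\Nn(\mu,\Gamma)$ and $Z=a+\frac12S\Gamma^{-1}(X-\mu)$. Then $X+sZ$ is Gaussian with mean $\mu+sa$ and covariance $\Gamma+sS+\frac{s^2}4S\Gamma^{-1}S$. We differentiate $\E[v_y(X+sZ)]$ twice, first by the chain rule and \eqref{eq:stat}, and then under the expectation:
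\[
\bigl(\E_{\mu,\Gamma}[v_y]\bigr)''+\tfrac14\tr(HS\Gamma^{-1}S)=\E\bigl[Z^T\nabla^2v_y(X)Z\bigr]\ge a^TMa .
\]
By \eqref{eq:gH}, $\tr(HS\Gamma^{-1}S)=\tau^2(t+\norm b^2_{\Gamma^{-1}})$. Moreover, any inner product norm satisfies $\norm{a-b}^2-\frac14\norm b^2=\frac34\norm{b-\frac43a}^2-\frac13\norm a^2$. Hence \eqref{eq:hess} gives
\[
\ell_y''\ge a^T\Bigl(M-\frac{\tau^2}3\Gamma^{-1}\Bigr)a+\frac34\tau^2t .
\]
From \eqref{eq:gH}, \eqref{eq:stat} and \eqref{eq:crit} we have $\tau^4\Gamma^{-2}\preceq\tau^2H\prec9M^2$. The matrix square root is monotone, so $\tau^2\Gamma^{-1}\prec3M$.

Thus, in both cases of (iii), every stationary point is a nondegenerate local minimum and attracts a neighbourhood under gradient flow. Each trajectory stays in a compact sublevel set, so it accumulates at a stationary point and therefore converges to it. The basins of attraction are disjoint open sets covering a connected space, so there is only one.
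\end{proof}

\emph{Remark.} If $\F$ is affine, \eqref{eq:stat} reads $g=\nabla v_y(\mu)$ and $H=\nabla^2v_y$. Then \eqref{eq:old} is a Newton step for the quadratic $v_y$ and returns the posterior mean and covariance. Theorem~\ref{thm:stat} therefore contains \cite[Theorem 3]{TD}. Condition \eqref{eq:crit} does not involve the dimension. It holds for $\alpha$ close to $1$ whenever $\nabla^2v_y$ is bounded and uniformly positive definite.

\subsection{Exact recovery for polynomial forward maps}\label{sec:poly}
Fix a reference datum $y$. For any other datum $y'$,
\begin{equation}\label{eq:shift}
v_{y'}(u)=v_y(u)-(y'-y)\cdot\F(u)+\text{const}.
\end{equation}
The conditions \eqref{eq:stat} at different data are therefore linear equations for the same pair $(v_y,\F)$. Let $\mathcal P_k$ be the space of polynomials on $\R^D$ of degree at most $k$, modulo constants. Given data $y_j$ and latent states $(\mu_j,\Gamma_j)$, write $\E_j=\E_{\mu_j,\Gamma_j}$ and define $g_j,H_j$ by \eqref{eq:gH}. Our transformation solves
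\begin{equation}\label{eq:sys}
\E_j\bigl[\nabla\bigl(w-(y_j-y)\cdot f\bigr)\bigr]=g_j,\qquad
\E_j\bigl[\nabla^2\bigl(w-(y_j-y)\cdot f\bigr)\bigr]=H_j,\qquad j=1,\dots,N,
\end{equation}
for $(w,f)\in\mathcal P_k\times\mathcal P_{k-1}^O$. This is a finite linear system, assembled from the data, the latent states and $\tau$ by means of Gaussian moments. It requires no evaluation of $\F$. The difficulty is to prove that its solution is unique, since the proxy distributions are selected by the loss and cannot be prescribed.

\begin{thm}\label{thm:poly}
Let $\F$ be a polynomial map of degree $r\ge2$. Assume that its homogeneous part $\F_r$ of degree $r$ vanishes only at the origin, and that $J_{\F_r}$ has rank $D$ at some point. Let $\alpha\in(0,1)$, $\eps>0$ and $k\ge2r$ be arbitrary. Let $(y_j)_{j\ge1}$ be dense in $\R^O$, and let $(\mu_j,\Gamma_j)$ be any global minimizer of $L_\alpha(\cdot,\cdot\,;y_j)$. Then, for all sufficiently large $N$, system \eqref{eq:sys} has exactly one solution $(w,f)$, and
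\begin{equation}\label{eq:exact}
p(u|y')\propto\exp\Bigl(-\frac{w(u)-(y'-y)\cdot f(u)}{\eps^2}\Bigr)\qquad\text{for every }y'\in\R^O .
\end{equation}
\end{thm}

The proof uses three facts about semialgebraic sets \cite[Chapters 2, 4, 6 and 7]{vdD}. A set defined by polynomial equalities, inequalities and real quantifiers is semialgebraic. If a semialgebraic subset of $\R^O\times\R^D$ projects onto $\R^O$, it contains the graph of a semialgebraic map $\R^O\to\R^D$, which is $C^1$ on a dense open set. Finally, semialgebraic maps do not increase dimension.

\begin{proof}
By \eqref{eq:stat} and \eqref{eq:shift}, the pair $(v_y,\F)$ solves \eqref{eq:sys} and satisfies \eqref{eq:exact}. The kernels of the system form a decreasing sequence of finite-dimensional spaces as $N$ grows, so it suffices to show that their intersection is trivial.

Suppose that $(w,f)\ne0$ solves the homogeneous equations for all $j$. Replacing $w$ by $w+y\cdot f$, we may take $y=0$. We choose representatives with $w(0)=0$ and $f(0)=0$. Let $m=\max(\deg w,\,r+\deg f)$, where $\deg0=-\infty$. As $R\to\infty$, coefficientwise,
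\[
R^{-m}\bigl(w(R\xi)-R^rz\cdot f(R\xi)\bigr)\longrightarrow\Psi(\xi,z):=w_*(\xi)-z\cdot f_*(\xi).
\]
Here $w_*$ and $f_*$ are the homogeneous parts of degrees $m$ and $m-r$, and at least one of them is nonconstant.

\emph{Step 1: the rescaled proxies concentrate for large data.} Fix $z\in\R^O$. Since $|\F_r(\xi)|\ge c|\xi|^r$, the function $|z-\F_r|$ attains its minimum $d$ on a nonempty compact set $K_z$. For each integer $R\ge1$ choose $j=j(R)$ with $|y_j-R^rz|\le1$, and set
\[
z_R=R^{-r}y_j,\qquad\F^R(\xi)=R^{-r}\F(R\xi),\qquad\xi_R\sim\Nn(\mu_j/R,\Gamma_j/R^2).
\]
We compare the minimizer with the state $(R\xi^*,I)$, where $\xi^*\in K_z$:
\[
\E\bigl[|z_R-\F^R(\xi_R)|^2\bigr]\le2R^{-2r}\ell_{y_j}(\mu_j,\Gamma_j)\le2R^{-2r}\ell_{y_j}(R\xi^*,I)\longrightarrow d^2 .
\]
The limit holds because the terms of $\ell_{y_j}(R\xi^*,I)$ other than the misfit are $\bigO(R^2)$ and $r\ge2$. We have $|\F^R(\xi)|\ge c|\xi|^r-C$ uniformly in $R$, so the means and covariances of $\xi_R$ are bounded. Along a subsequence, all moments of $\xi_R$ converge to those of a possibly degenerate Gaussian vector $\xi$ with $\E[|z-\F_r(\xi)|^2]\le d^2$. Hence $\xi\in K_z$ almost surely. A bounded Gaussian vector is constant, so $\xi$ equals a point $\sigma\in K_z$. Passing to the limit in the rescaled homogeneous equations with index $j(R)$, we get
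\begin{equation}\label{eq:lim}
\sigma\in K_z,\qquad\nabla_\xi\Psi(\sigma,z)=0,\qquad\nabla_\xi^2\Psi(\sigma,z)=0 .
\end{equation}

\emph{Step 2: differentiation with respect to the data.} The pairs $(z,\sigma)$ satisfying \eqref{eq:lim} form a semialgebraic set, which projects onto $\R^O$ by Step 1. Choose a selection $\sigma(z)$ that is $C^1$ on a dense open set $\Omega$. Differentiating the identity $\nabla_\xi\Psi(\sigma(z),z)=0$ on $\Omega$ gives
\[
\nabla^2_\xi\Psi(\sigma(z),z)\,J_\sigma(z)=J_{f_*}(\sigma(z))^T .
\]
The left-hand side vanishes by \eqref{eq:lim}. Thus $J_{f_*}(\sigma(z))=0$, and \eqref{eq:lim} then gives $\nabla w_*(\sigma(z))=0$. So $\sigma(\Omega)$ is contained in $A=\{J_{f_*}=0,\ \nabla w_*=0\}$. This is a proper algebraic subset of $\R^D$, and hence $\dim A<D$.

Given $\xi\in\R^D$, take $z_i\in\Omega$ converging to $\F_r(\xi)$. Since $\sigma(z_i)\in K_{z_i}$, we have $|z_i-\F_r(\sigma(z_i))|\le|z_i-\F_r(\xi)|\to0$. The points $\sigma(z_i)$ are therefore bounded, and any limit point lies in $A$ and has image $\F_r(\xi)$. It follows that $\F_r(\R^D)=\F_r(A)$ has dimension less than $D$. By the rank assumption this set contains a $D$-dimensional manifold, which is a contradiction.
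\end{proof}

\emph{Remark.} For $O\ge D$ the assumptions on $\F_r$ are generic. The resultant of its first $D$ components, and their Jacobian determinant at $(1,\dots,1)$, are polynomials in the coefficients, and both are nonzero for $(u_1^r,\dots,u_D^r)$. Moreover, $Y$ has a positive density, so an independent sequence of simulated training data is almost surely dense.

\subsection{Minimizers with a concentrated proxy distribution}\label{sec:loc}
We now replace the dense sequence by an explicit finite set of data near $y$. This is possible when $\tau=\eps\sqrt{(1-\alpha)/\alpha}$ is small, that is, for small noise or for $\alpha$ close to $1$. The following assumption covers both regimes.

\medskip\noindent\textbf{Assumption (A).} Let $k\ge3$. The map $\F$ is $C^{k+1}$, and its derivatives up to order $k+1$ are bounded by $Ce^{C|u|}$. For some $y^\dagger\in\R^O$, $\eps^\dagger\ge0$ and $u^\dagger\in\R^D$, the function $v^\dagger(u)=\frac12|y^\dagger-\F(u)|^2+\frac12(\eps^\dagger)^2|u|^2$ satisfies
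\[
\inf_{|u-u^\dagger|\ge s}v^\dagger(u)>v^\dagger(u^\dagger)\ \text{ for all }s>0,\qquad H^\dagger:=\nabla^2v^\dagger(u^\dagger)\succ0,
\]
and $J_\F(u^\dagger)$ is injective.

\medskip
For $\eps^\dagger=0$ and $y^\dagger=\F(u^\dagger)$, this says that $u^\dagger$ is stably identifiable from noise-free data. Convexity of $v^\dagger$ is not required. We set
\[
\rho=|y-y^\dagger|+|\eps-\eps^\dagger|+\tau,
\]
and we let $G^\dagger$ be the SPD solution of $G^\dagger H^\dagger G^\dagger=B(u^\dagger)$. From now on, the positive constants $c,C,\delta$ depend only on the objects in (A), unless stated otherwise.

\begin{lem}\label{lem:loc}
Under {\rm(A)} there is $\delta>0$ such that the following statements hold for $\rho\le\delta$.
\begin{enumerate}
\item[(i)] The function $v_y$ has a unique minimizer $u_y$, the maximum a posteriori estimate. It is $C^1$ in $(y,\eps)$, and $v_y(u)-v_y(u_y)\ge c\min(1,|u-u_y|^2)$ for all $u$.
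\item[(ii)] The loss has a unique global minimizer $(\hat\mu,\tau\hat G)$. It is the only stationary point with $(\mu,\Gamma/\tau)$ in a fixed neighbourhood $\mathcal U$ of $(u^\dagger,G^\dagger)$. Moreover, $|\hat\mu-u_y|\le C\tau$, and $\hat G\to G^\dagger$ as $\rho\to0$.
\item[(iii)] If a latent state $(\mu,\Gamma)=(\mu,\tau G)$ has $\eta:=\ell_y(\mu,\Gamma)-\min\ell_y\le\delta\tau$, then
\[
|\mu-\hat\mu|^2+\tau|G-\hat G|^2+\bigl|\E_{\mu,\Gamma}[\nabla v_y]-g\bigr|^2+\tau\bigl|\E_{\mu,\Gamma}[\nabla^2v_y]-H\bigr|^2\le C\eta .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix a ball $\mathcal B$ centred at $u^\dagger$ on which $\nabla^2v^\dagger\succeq\frac34H^\dagger$. For small $\rho$ we have $\nabla^2v_y\succeq\frac12H^\dagger$ on $\mathcal B$, and the implicit function theorem gives a critical point $u_y\in\mathcal B$ that is $C^1$ in $(y,\eps)$. By the triangle inequality, $\sqrt{2v_y}\ge\theta\sqrt{2v^\dagger}-|y-y^\dagger|$, where $\theta=\min(1,\eps/\eps^\dagger)$, or $\theta=1$ if $\eps^\dagger=0$. Since $\theta\to1$ as $\rho\to0$, we get $v_y\ge v_y(u_y)+c$ outside $\mathcal B$. This proves (i).

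\emph{Localization.} Consider a sequence of problems with $\rho\to0$, and states $(\mu,\tau G)$ with $\eta/\tau\to0$. We claim that $(\mu,G)\to(u^\dagger,G^\dagger)$. Write $\mu=u_y+\sqrt\tau\,a$. Taylor's formula and the growth bounds give
\begin{equation}\label{eq:blow}
\frac{\ell_y(u_y+\sqrt\tau\,a,\tau G)-v_y(u_y)}\tau\longrightarrow\tfrac12\Bigl(\tr\bigl(G^{-1}B(u^\dagger)\bigr)+\tr(H^\dagger G)+a^TH^\dagger a\Bigr),
\end{equation}
uniformly on compact sets of pairs $(a,G)$ with $G\succ0$. The limit is strictly convex, with minimizer $(0,G^\dagger)$. By comparison with this pair, the left-hand side of \eqref{eq:blow} is bounded above along our sequence. From \eqref{eq:ell} and (i) we deduce that
\[
\tr G^{-1}\le C,\qquad\E_{\mu,\tau G}\bigl[\min(1,|u-u_y|^2)\bigr]\le C\tau .
\]
By Markov's inequality, for small $\tau$ the law $\Nn(a,G)$ gives mass at least $3/4$ to a fixed ball, and this bounds $a$ and $G$. So $(a,G)$ stays in a compact set with $G\succ0$. Every limit point minimizes the right-hand side of \eqref{eq:blow}, and the claim follows.

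\emph{Local convexity.} Let $\mathcal U$ be an open ball centred at $(u^\dagger,G^\dagger)$, with $\mu\in\mathcal B$ and $G\succ0$ on its closure. By \eqref{eq:hess} and Price's identity, the second derivative of $\ell_y(\mu,\tau G)$ in a direction $(a,S)$ of the variables $(\mu,G)$ is
\[
\tau\norm{a-SG^{-1}\mu}^2_{G^{-1}}+\tau\tr(G^{-1}SG^{-1}SG^{-1})
+\E_{\mu,\tau G}\Bigl[\nabla^2v_y[a,a]+\tau\nabla^3v_y[a,S]+\tfrac{\tau^2}4\nabla^4v_y[S,S]\Bigr].
\]
On $\mathcal U$ and for small $\rho$, we have $\E_{\mu,\tau G}[\nabla^2v_y]\succeq\frac14H^\dagger$, and the last two terms are $\bigO(\tau|a||S|+\tau^2|S|^2)$. The second derivative therefore lies between $c(|a|^2+\tau|S|^2)$ and $C(|a|^2+\tau|S|^2)$. In other words, the Hessian in the variables $(\mu,\sqrt\tau\,G)$ lies between $cI$ and $CI$.

For small $\delta$, the localization shows that every state with $\eta\le\delta\tau$ lies in $\mathcal U$. This gives the uniqueness statements in (ii), and the localization also gives $\hat G\to G^\dagger$. In the variables $(\mu,\sqrt\tau\,G)$, both the squared distance from the minimizer and the squared norm of the gradient are at most $C\eta$. By \eqref{eq:grad}, this is (iii). Finally, \eqref{eq:stat} gives $\nabla v_y(\hat\mu)+\bigO(\tau)=-\tau\hat G^{-1}\hat\mu$, so $|\hat\mu-u_y|\le C\tau$ by strong convexity on $\mathcal B$.
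\end{proof}

\subsection{Recovery to arbitrary order for smooth forward maps}\label{sec:smooth}
Let $x_1=0,x_2,\dots,x_N$ be the vectors of $\R^O$ with nonnegative integer entries whose sum is at most $k-1$, so that $N=\binom{O+k-1}{k-1}$. By Newton's interpolation formula, a polynomial of degree at most $k-1$ that vanishes at these points is zero. Given $y$, we evaluate the encoder at
\[
y_j=y+hx_j,\qquad h=\sqrt\tau .
\]
We multiply the gradient equations of \eqref{eq:sys} by $h^{-1}$ and solve the system in the least squares sense. We then expand $w$ in powers of $u-\mu_1$, with zero constant term, and split it by degree as $w=w_{\le2}+w_{\ge3}$. The approximate posterior is
\begin{equation}\label{eq:q}
q_k(u|y)\propto\exp\Bigl(-\frac{w_{\le2}(u)}{\eps^2}\Bigr)\sum_{i=0}^{2k}\frac1{i!}\Bigl(-\frac{w_{\ge3}(u)}{\eps^2}\Bigr)^i .
\end{equation}
Taylor polynomials of the exponential of even degree are positive, a fact also used for posterior approximations in \cite{PDS,skew}. If $\nabla^2w(\mu_1)\succ0$, then $q_k$ is a Gaussian density times a positive polynomial, and its normalizing constant and moments are explicit.

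\begin{thm}\label{thm:smooth}
Assume {\rm(A)}, and let the latent states satisfy
\[
L_\alpha(\mu_j,\Gamma_j;y_j)\le\min L_\alpha(\cdot,\cdot\,;y_j)+\Delta,\qquad j=1,\dots,N .
\]
\begin{enumerate}
\item[(i)] There are $\delta,C>0$ such that, if $\rho\le\delta$ and $\Delta=0$, the least squares solution $(w,f)$ is unique and
\[
|\nabla^i(w-v_y)(\mu_1)|\le Ch^{k+1-i},\qquad1\le i\le k .
\]
If $\F$ is a polynomial of degree at most $k/2$, then $(w,f)=(v_y,\F)$ and \eqref{eq:exact} holds.
\item[(ii)] Let $\eps^\dagger=0$ and $\Lambda\ge1$. There are $\delta,C>0$, depending also on $\Lambda$, such that, if $\rho\le\delta$, $\Delta\le\delta$ and $\eps^2\le\lambda\le\Lambda$, the density $q_k=q_k(\cdot|y)$ is well defined and, with $p=p(\cdot|y)$,
\begin{equation}\label{eq:main}
\norm{q_k-p}_{L^1}+\frac{|\E_{q_k}[u]-\E_p[u]|}\eps+\frac{|\mathrm{Cov}_{q_k}[u]-\mathrm{Cov}_p[u]|}{\eps^2}\le C\bigl(\lambda^{k/4}\eps^{k/2-1}+\sqrt\Delta\bigr).
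\end{equation}
In particular, for every fixed $\alpha\in(0,1)$ and $k=2n+2$, the error is $\bigO(\eps^n+\sqrt\Delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\eta=\eps^2\Delta/(2\alpha)$. In case (i), $\eta=0$. In case (ii), $1/\alpha\le1+\Lambda$ and $\eps^2\le\tau$, so $\eta\le C\eps^2\Delta\le C\tau\Delta$. For small $\delta$, Lemma~\ref{lem:loc} therefore applies at every $y_j$.

\emph{Step 1: stability of the linear system.} We rescale the unknowns by
\[
W(\xi)=h^{-2}w(\mu_1+h\xi),\qquad\Phi(\xi)=h^{-1}f(\mu_1+h\xi).
\]
The weighted system becomes $T(W,\Phi)=(g_j/h,H_j)_{j\le N}$, where
\[
T(W,\Phi)=\Bigl(\E\bigl[\nabla(W-x_j\cdot\Phi)(\xi_j)\bigr],\ \E\bigl[\nabla^2(W-x_j\cdot\Phi)(\xi_j)\bigr]\Bigr)_{j\le N},\qquad
\xi_j\sim\Nn\Bigl(\frac{\mu_j-\mu_1}h,\frac{\Gamma_j}\tau\Bigr).
\]
By Lemma~\ref{lem:loc}, $\mu_j=u_{y_j}+\bigO(\tau+\sqrt\eta)$. The derivative of $u_y$ with respect to $y$ at $(y^\dagger,\eps^\dagger)$ is $P=(H^\dagger)^{-1}J_\F(u^\dagger)^T$, which is onto $\R^D$. As $\rho+\eta/\tau\to0$, we thus have $(\mu_j-\mu_1)/h\to Px_j$ and $\Gamma_j/\tau\to G^\dagger$. The linear map $T$ acts on a fixed finite-dimensional space, so it converges in norm to the map $T^\dagger$ defined by $\xi_j\sim\Nn(Px_j,G^\dagger)$.

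We show that $T^\dagger$ is injective. Suppose that $T^\dagger(W,\Phi)=0$, and let $\tilde W,\tilde\Phi$ be the convolutions of $W,\Phi$ with $\Nn(0,G^\dagger)$. Then
\[
\nabla\tilde W(Px)-J_{\tilde\Phi}(Px)^Tx=0,\qquad\nabla^2\tilde W(Px)-\sum_{l=1}^Ox^{(l)}\nabla^2\tilde\Phi_l(Px)=0
\]
for $x=x_1,\dots,x_N$, where $x^{(l)}$ are the entries of $x$. The left-hand sides are polynomials in $x$ of degree at most $k-1$, so both identities hold on all of $\R^O$. Differentiating the first and using the second gives $J_{\tilde\Phi}(Px)=0$. Since $P$ is onto, $\tilde\Phi$ is constant, and then $\tilde W$ is constant by the first identity. Gaussian convolution preserves the degree of a polynomial, so $W$ and $\Phi$ are constant as well. Hence $T^\dagger$ is injective, and for small $\delta$ the least singular value of $T$ is at least $c$.

\emph{Step 2: error of the polynomials.} Let $w^*$ and $f^*$ be the Taylor polynomials of $v_y$ and $\F$ at $\mu_1$, of degrees $k$ and $k-1$, and let $W^*,\Phi^*$ be their rescalings. Under $\E_j$, the vector $(u-\mu_1)/h$ is Gaussian with bounded mean and covariance. Taylor's formula, the growth bounds and \eqref{eq:shift} give
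\[
\bigl|\E_j\bigl[\nabla^i(v_{y_j}-w^*+hx_j\cdot f^*)\bigr]\bigr|\le Ch^{k+1-i},\qquad i=1,2 .
\]
Combined with Lemma~\ref{lem:loc}(iii), this shows that the residual of $(W^*,\Phi^*)$ in the weighted system has norm at most $C(h^{k-1}+\sqrt\eta/h)$. Up to sign, $T(W-W^*,\Phi-\Phi^*)$ is the orthogonal projection of this residual onto the range of $T$. By Step 1, the coefficients of $W-W^*$ obey the same bound. In the original variables,
\begin{equation}\label{eq:coef}
|\nabla^i(w-v_y)(\mu_1)|\le C(h^k+\sqrt\eta)\,h^{1-i},\qquad1\le i\le k .
\end{equation}
If $\Delta=0$ and $\F$ is a polynomial of degree at most $k/2$, then $(v_y,\F)$ solves \eqref{eq:sys} exactly, so it is the least squares solution. This proves (i).

\emph{Step 3: error of the density.} In case (ii), let $\zeta=h^k/\eps+\sqrt\Delta$, which is the bracket in \eqref{eq:main}, and let $\beta=\eps+\zeta$. Since $\eps\le h\le\Lambda^{1/4}\eps^{1/2}$ and $k\ge3$, we have $\eps^{k-1}\le\zeta$, and $\beta$ is small when $\delta$ is small. In particular $\beta^k\le C\zeta$. We put $u=\mu_1+\eps z$ and define
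\[
\Theta(z)=\frac{v_y(u)-v_y(\mu_1)}{\eps^2},\qquad\Theta_2(z)=\frac{w_{\le2}(u)}{\eps^2},\qquad\Theta_3(z)=\frac{w_{\ge3}(u)}{\eps^2}.
\]
We have $|\mu_1-u_y|\le C\eps$, so Lemma~\ref{lem:loc}(i) gives the first of the bounds
\begin{equation}\label{eq:tails}
\Theta(z)\ge c\min(|z|^2,\eps^{-2})-C,\qquad\Theta(z)\ge c(\eps^{-2}+\eps^2|z|^2)-C\ \text{ for }|z|\ge\eps^{-1}.
\end{equation}
The second is a convex combination of the first and of $\Theta(z)\ge\frac12|u|^2-C\eps^{-2}$, with a small weight on the latter.

The Taylor coefficients of $\Theta$ at $0$ are $\bigO(1)$ in degrees $1$ and $2$ and $\bigO(\eps)$ in degrees $3,\dots,k$, and $\nabla^2\Theta(0)\succeq\frac12H^\dagger$. By \eqref{eq:coef}, the coefficients of degree $i$ of $\Theta_2+\Theta_3$ differ from them by at most $C\zeta(\eps/h)^{i-1}\le C\zeta$. Consequently,
\[
\Theta_2(z)\ge c|z|^2-C,\qquad|\Theta_3(z)|\le C\beta(1+|z|)^k ,
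\]
and $q_k$ is well defined. Let $\tilde q=e^{-\Theta_2}\sum_{i\le2k}(-\Theta_3)^i/i!$. On the ball $|z|\le\beta^{-1/k}$ we have $\eps|z|\le1$ and $|\Theta_3|\le C$, and Taylor's formula gives $|\Theta-\Theta_2-\Theta_3|\le C\zeta(1+|z|)^{k+1}$. On this ball, therefore,
\begin{align*}
|e^{-\Theta}-\tilde q|&\le|\Theta-\Theta_2-\Theta_3|\max\bigl(e^{-\Theta},e^{-\Theta_2-\Theta_3}\bigr)+C|\Theta_3|^{2k+1}e^{-\Theta_2}\\
&\le C\zeta(1+|z|)^{k(2k+1)}e^{-c|z|^2}.
\end{align*}
Outside the ball, the integrals of $(1+|z|^2)e^{-\Theta}$ and $(1+|z|^2)\tilde q$ are $\bigO(\beta^k)$, by \eqref{eq:tails} and the Gaussian decay of $\tilde q$. We conclude that
\[
\int_{\R^D}(1+|z|^2)\,|e^{-\Theta}-\tilde q|\,dz\le C\zeta .
\]
Both $e^{-\Theta}$ and $\tilde q$ are at least $c$ on the unit ball, and both have bounded integrals against $1+|z|^2$. The same estimate thus holds after normalization. It bounds the $L^1$ distance and the differences between the means and the covariances of $z$. Returning to $u=\mu_1+\eps z$ gives \eqref{eq:main}.
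\end{proof}

\emph{Remark.} For $\lambda=\eps^2$ and $\Delta=0$, the error in \eqref{eq:main} is $\bigO(\eps^{k-1})$. This is the order given by the exact Taylor polynomial of $v_y$ of degree $k$, although here no derivative of $\F$ is evaluated. At a fixed noise level, part (i) shows that, as $\alpha\to1$, the latent states give the first $k$ derivatives of the log-posterior at its mode. The Laplace approximation corresponds to the first two.

For polynomial maps we can remove every rank and identifiability condition, and in particular allow $O<D$. As in \cite{RTO}, we regard prior information as an additional observation. Consider the problem with standard Gaussian prior, noise covariance $\eps^2I$ and forward map
\[
\tilde\F(\tilde u)=\bigl(\F(\sqrt2\,\tilde u),\,\eps\tilde u\bigr)\in\R^{O+D}.
\]
Its potential satisfies $\tilde v_{(y,0)}(\tilde u)=v_y(\sqrt2\,\tilde u)$. At the datum $(y,0)$, the posterior law of $\sqrt2\,\tilde u$ is therefore $p(\cdot|y)$. The encoder of this augmented problem has $D$ more inputs and the same latent space.

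\begin{cor}\label{cor:allpoly}
Let $\F:\R^D\to\R^O$ be any polynomial map, $\eps>0$ and $k\ge\max(3,2\deg\F)$. There is $\alpha_0<1$ with the following property. For every $\alpha\in[\alpha_0,1)$, the minimizers of the augmented eUQ-VAE loss at the $\binom{O+D+k-1}{k-1}$ data $\tilde\F(0)+hx_j$ determine $p(\cdot|y)$ exactly for all $y\in\R^O$, through \eqref{eq:sys} and \eqref{eq:exact}.
\end{cor}

\begin{proof}
Take $\eps^\dagger=\eps$, $y^\dagger=\tilde\F(0)$ and $u^\dagger=0$ for the augmented problem. Then $v^\dagger(0)=0$, $v^\dagger(\tilde u)\ge\eps^2|\tilde u|^2$, and $J_{\tilde\F}(0)$ is injective. So (A) holds. At the datum $y^\dagger$ we have $\rho=\tau$, which tends to $0$ as $\alpha\to1$, and Theorem~\ref{thm:smooth}(i) applies.
\end{proof}

\subsection{Trained encoders}\label{sec:enc}
A trained network minimizes the loss only approximately and on average over the data. Theorem~\ref{thm:smooth} requires no regularity of the map from data to latent states, so it applies to any architecture.

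\begin{cor}\label{cor:enc}
In the setting of Theorem~\ref{thm:smooth}(ii), let $\nu$ be a probability measure on the data $y$ for which $\rho\le\delta$. Let $y\mapsto(\mu(y),\Gamma(y))$ be a measurable encoder with mean excess loss
\[
\bar\Delta=\int\frac1N\sum_{j=1}^N\Bigl(L_\alpha\bigl(\mu(y_j),\Gamma(y_j);y_j\bigr)-\min L_\alpha(\cdot,\cdot\,;y_j)\Bigr)\,\nu(dy),\qquad y_j=y+hx_j .
\]
Set $q_k(\cdot|y)$ equal to the prior whenever \eqref{eq:q} is not well defined. Then
\[
\int\norm{q_k(\cdot|y)-p(\cdot|y)}_{L^1}\,\nu(dy)\le C\bigl(\lambda^{k/4}\eps^{k/2-1}+\bar\Delta^{1/2}\bigr).
\]
\end{cor}

\begin{proof}
Let $\Delta(y)$ be the largest of the $N$ excess losses. If $\Delta(y)\le\delta$, we use \eqref{eq:main}. Otherwise the $L^1$ error is at most $2\le2(\Delta(y)/\delta)^{1/2}$. Jensen's inequality gives $\int\Delta(y)^{1/2}\nu(dy)\le(N\bar\Delta)^{1/2}$.
\end{proof}

\section{Analytical tests}\label{sec:tests}
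Our transformation differs from \eqref{eq:old} in two ways: it reads several latent states, and its output is not Gaussian. We show that both changes are necessary. We take $D=O=1$, $b>0$ and the exponential maps
\[
\F_\pm(u)=e^{\pm bu}/b .
\]
Both satisfy (A) for every $k$, with $\eps^\dagger=0$, $y^\dagger=1/b$, $u^\dagger=0$ and $H^\dagger=G^\dagger=1$. We denote their posteriors by $p_\pm$. At the data considered below, Theorem~\ref{thm:smooth} with exact minimizers gives the error $\bigO(\eps^n)$ for any $n$.

\subsection{Transformations of a single latent state}
\begin{prop}\label{prop:single}
Fix $\alpha\in(0,1)$ and set $\kappa=\frac32b\sqrt\lambda$. There are data $y_\eps=1/b+\bigO(\eps)$ such that, for small $\eps$, the losses of $\F_+$ and $\F_-$ at $y_\eps$ have the same unique minimizer. As $\eps\to0$, the law of $u/\eps$ under $p_\pm(\cdot|y_\eps)$ converges to $\Nn(\pm\kappa,1)$ in $L^1$.
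\end{prop}

\begin{proof}
Let $\gamma>0$ be the solution of $\gamma^2(e^{2b^2\gamma}+\eps^2)=\tau^2$, so that $\gamma/\tau\to1$. Put $y_\eps=e^{3b^2\gamma/2}/b$. For both maps, at this datum,
\[
\E_{0,\gamma}[v']=\pm\bigl(e^{2b^2\gamma}/b-y_\eps e^{b^2\gamma/2}\bigr)=0,\qquad
\E_{0,\gamma}[v'']=2e^{2b^2\gamma}-by_\eps e^{b^2\gamma/2}+\eps^2=\tau^2/\gamma^2 .
\]
So $(0,\gamma)$ is stationary by \eqref{eq:stat}, and it is the unique minimizer by Lemma~\ref{lem:loc}(ii). Moreover, $\eps^{-2}v_{y_\eps}(\eps z)\to\frac12(z\mp\kappa)^2$ for every $z$. The bounds \eqref{eq:tails}, with $\mu_1=0$, and dominated convergence complete the proof.
\end{proof}

Any density computed from $y_\eps$, $\alpha$, $\eps$ and the optimal latent state at $y_\eps$ is the same for the two maps. By the triangle inequality, the larger of its two $L^1$ errors is at least $\mathbb P(|Z|\le\kappa)-o(1)$, where $Z\sim\Nn(0,1)$. In particular, \eqref{eq:old} returns $\mu_{\rm post}=0$, which is asymptotically $\kappa$ standard deviations away from the centre of the posterior. The transformation of \cite{TD} therefore does not extend to nonlinear maps at fixed $\alpha$, even in the small noise limit.

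\subsection{Gaussian approximations}
\begin{prop}\label{prop:gauss}
As $\eps\to0$,
\[
\inf_{q\ \mathrm{Gaussian}}\norm{q-p_+(\cdot|1/b)}_{L^1}\ge\frac{3b}{5e^2}\,\eps-\bigO(\eps^2).
\]
\end{prop}

\begin{proof}
For $|z|\le1/\eps$ we have $\eps^{-2}v_{1/b}(\eps z)=\frac12z^2+\frac12b\eps z^3+\bigO(\eps^2(1+z^4))$. The mode is $0$, so this function satisfies \eqref{eq:tails}. We expand the exponential on $|z|\le\eps^{-1/3}$ and use \eqref{eq:tails} elsewhere. The posterior density of $z=u/\eps$ is then $(2\pi)^{-1/2}e^{-z^2/2}(1-\frac12b\eps z^3)+\bigO(\eps^2)$ in $L^1$. Its characteristic function is
\[
\chi(t)=e^{-t^2/2}\bigl(1-\tfrac{\mathrm i}2b\eps(3t-t^3)\bigr)+\bigO(\eps^2),
\]
so $\chi(2)-\chi(1)^3\chi(-1)=3\mathrm ib\eps e^{-2}+\bigO(\eps^2)$. This expression vanishes for every Gaussian law, and it is $5$-Lipschitz with respect to the $L^1$ distance between probability densities.
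\end{proof}

This lower bound holds however the Gaussian is computed. It covers the Laplace approximation, Gaussian variational inference, and the Gaussians built from the outputs of \cite{goh,TD,T2,schlosser}, even if the exact posterior mean and covariance are available.

\section{Conclusions}\label{sec:concl}
We extended the recovery theorem for eUQ-VAEs from affine to nonlinear forward maps, with the same loss function and the same Gaussian latent states. Stationary points provide linear measurements of the log-posterior (Section~\ref{sec:stat}). Finitely many of them determine the posterior exactly for polynomial maps (Theorem~\ref{thm:poly} and Corollary~\ref{cor:allpoly}), and to any order in the noise level for smooth identifiable maps (Theorem~\ref{thm:smooth}). In the latter case, training errors enter through the square root of the excess loss and are not amplified as the noise decreases. We also settled joint convexity in the affine case and proved global convergence of gradient flow under condition \eqref{eq:crit}.

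The results have several limitations. Theorem~\ref{thm:poly} requires $O\ge D$ and gives no bound on the number of data, while Corollary~\ref{cor:allpoly} requires $\alpha$ close to $1$. For non-polynomial maps, the density estimate concerns small noise and identifiable parameters, so it does not cover underdetermined problems or posteriors with several dominant modes. The constants are not explicit in the dimensions, and the number of encoder evaluations grows like $O^{k-1}$. Finally, the analysis concerns the loss with its exact expected value, so that quadrature errors in training must be counted in $\Delta$, and we have not tested the method numerically.

\end{document}
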